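# Bayesian Bellman Equivalence Without Densities

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Bayesian reinforcement learning agent can represent its uncertainty through a model of transitions or through a model of scalar Bellman targets. The main theorem of Fellows et al. (2024) states that both choices give the same optimal Bellman operator. We give a five-sentence proof in which the two operators are the mean of one random variable. The proof uses no densities and identifies the whole predictive distribution. One point in the statement needs care. The original paper displays a product formula for the posterior, but its proof conditions on the full history. We prove the theorem for the latter posterior in full generality, and for the product formula whenever the targets are sufficient. For the product formula and an arbitrary transition model, we show that the statement is false.

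## 1. Introduction

An agent in an unknown Markov decision process (MDP) must earn rewards whilst discovering how they arise. Bayesian reinforcement learning (BRL) combines these goals by averaging the return over a prior on MDPs. Optimal behaviour is then governed by a Bellman equation on histories, whose operator we call $\mathcal B^\star$ (Martin, 1967; Duff, 2002).

Evaluating $\mathcal B^\star$ appears to require a prediction of the next state. Fellows et al. (2024) instead predict a single number, the bootstrapped target, and call its predictive mean $B^+$. Their Theorem 3.2 asserts that $B^+=\mathcal B^\star$. It is the basis for their claim that model-free methods can be Bayes-optimal, and for their Bayesian exploration network.

We ask three questions: I) How little is needed to prove this identity? II) When does it survive replacing the posterior by their product formula, which uses only the likelihoods of the targets? and III) What can be lost otherwise?

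Our main contribution answers Question I: we sample a context and then a transition, and read both operators off the result. Questions II and III fix the scope of the theorem, and the main proof does not depend on them. Away from degenerate cases, the product formula works for every prior exactly when the targets carry the full likelihood. When they do not, its fixed point can select an arbitrarily poor policy.

## 2. Preliminaries

### 2.1 Contextual RL

A contextual MDP (Hallak et al., 2015) has states $\mathcal S\subseteq\mathbb R^n$, actions $\mathcal A$, a discount factor $\gamma$ and a context $\phi\in\Phi\subseteq\mathbb R^d$. Write $x_t:=(r_t,s_{t+1})$ for the reward and next state at time $t$. Histories are defined by $h_0:=s_0$ and $h_{t+1}:=(h_t,a_t,x_t)$.

The outcome $x_t$ is drawn from a probability kernel $P_{R,S}(h_t,a_t,\phi)$. In a contextual MDP this kernel depends on $h_t$ only through $s_t$, but we allow any dependence on the history.

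### 2.2 Bayesian RL

The context is drawn from a prior $P_\Phi$, independently of $s_0$. The agent does not observe it, so $a_t$ is independent of $\phi$ given $h_t$. The posterior $P_\Phi(h_t)$ is the conditional law of $\phi$ given $h_t$. It defines the Bayesian transition distribution

$$P_{R,S}(h_t,a_t):=\mathbb E_{\phi\sim P_\Phi(h_t)}\big[P_{R,S}(h_t,a_t,\phi)\big]\tag{1}$$

and the optimal Bayesian Bellman operator

$$\mathcal B^\star[Q](h_t,a_t):=\mathbb E_{x_t\sim P_{R,S}(h_t,a_t)}\Big[r_t+\gamma\max_{a'}Q(h_{t+1},a')\Big].\tag{2}$$

A policy is Bayes-optimal if it maximises the Bayesian return $\mathbb E[\sum_t\gamma^tr_t]$, where the expectation includes the draw of $\phi$.

Conditional laws are unique only up to null sets. We fix one version of $P_\Phi(h_t)$, given by Bayes' rule when there are densities, and use it for every conditional law of which it is a version. With other choices, our identities hold almost surely.

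### 2.3 Related Work

The only earlier proof of the identity that we know is in Appendix B of Fellows et al. (2024), whose notation we follow. Both ingredients of our argument appear there: targets are images of transitions, and past targets are functions of the history. The first idea, together with the product formula, goes back to Fellows et al. (2021). The fact that quantities computed from a history do not alter its posterior is standard; Li and Luo (2024, Lemma 3) record it for value-targeted learning. Our simplification is to put these ingredients on one probability space, after which no calculation remains.

Our answers to Questions II and III also draw on classical ideas. The product of target densities is a *partial likelihood* in the sense of Cox (1975), and our criterion for its exactness is a form of the factorisation criterion for sufficiency (Halmos and Savage, 1949). Robert et al. (2011) study the damage done by insufficient summaries in Bayesian model choice. Our finite example adapts the tiger problem of Kaelbling et al. (1998). None of our proofs relies on a result from these papers.

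## 3. Analysis of the Predictive Bellman Operator

*Appendix A contains the proofs of all numbered results.*

Let $Q_\omega$ be a real-valued function of histories and actions. Its bootstrapped targets are

$$b_t=\beta_\omega(h_{t+1}):=r_t+\gamma\max_{a'}Q_\omega(h_{t+1},a').$$

**Assumption 3.1.** The maximum is attained and $\beta_\omega$ is measurable.

Fellows et al. (2024) phrase their assumption through measurability of $Q_\omega$ in the state, and use it only to assert measurability of $\beta_\omega$. We state the latter directly. It says that the targets are random variables, which the definitions below already require.

### 3.1 Model-Free Equivalence

The *Bellman model* $P_B(h_t,a_t,\phi;\omega)$ is the law of $\beta_\omega(h_t,a_t,x_t)$ when $x_t\sim P_{R,S}(h_t,a_t,\phi)$. This relation is what makes the model-free and model-based agents face the same problem.

Let $P_\Phi(\mathcal D_\omega(h_t))$ be the conditional law of $\phi$ given $(b_0,\dots,b_{t-1},h_t,a_t)$. This is the meaning that the symbol has in the original proof (see the penultimate equality there). The predictive Bellman distribution and its mean are

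$$P_B(h_t,a_t;\omega):=\mathbb E_{\phi\sim P_\Phi(\mathcal D_\omega(h_t))}\big[P_B(h_t,a_t,\phi;\omega)\big],\tag{3}$$

$$B^+[Q_\omega](h_t,a_t):=\mathbb E_{b_t\sim P_B(h_t,a_t;\omega)}[b_t].\tag{4}$$

**Theorem 3.2.** *Under Assumption 3.1, $P_B(h_t,a_t;\omega)$ is the law of $\beta_\omega(h_t,a_t,x_t)$ for $x_t\sim P_{R,S}(h_t,a_t)$. In particular,*

$$B^+[Q_\omega](h_t,a_t)=\mathcal B^\star[Q_\omega](h_t,a_t),$$

*and either side is defined in $[-\infty,\infty]$ exactly when the other is.*

The proof draws a context from the posterior, draws a transition from that context and computes the target. Equation (4) is the mean of this target computed from its own law, and (2) is the same mean computed from the law of the transition. This answers Question I. Since the operators are equal, they have the same fixed points and hence the same greedy policies at those fixed points.

The original argument is a chain of ten equalities. It changes variables in a density, introduces a joint density for $b_0,\dots,b_t$, factorises it, integrates out the past targets against a Dirac measure, and expands over $\phi$. We need neither the densities nor the joint law of the targets. Discrete, continuous and deterministic transitions are therefore covered together.

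### 3.2 Sufficiency Matters

Suppose now that both models have densities with respect to $\sigma$-finite measures that do not depend on $\phi$. For a fixed history $h_t$, put

$$L(\phi):=\prod_{i<t}p(x_i\mid h_i,a_i,\phi),\qquad L_B(\phi):=\prod_{i<t}p(b_i\mid h_i,a_i,\phi;\omega).$$

Bayes' rule gives $P_\Phi(h_t)\propto L\,P_\Phi$. Section 3.1 of Fellows et al. (2024) displays a different formula for the posterior:

$$\widetilde P_\Phi(h_t)\propto L_B\,P_\Phi.\tag{5}$$

Let $\widetilde B$ be the operator obtained by using (5) in (3) and (4). Whenever we use these formulas, their normalising constants are understood to be positive and finite.

The operators $\widetilde B$ and $\mathcal B^\star$ can differ. Take one action, $Q_\omega\equiv0$ and $\phi\sim\mathcal N(0,1)$. Given $\phi$, let all rewards and next states be independent $\mathcal N(\phi,1)$ variables. Then $b_t=r_t$, so each operator is the mean of $\phi$ under its own posterior:

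$$\widetilde B[Q_\omega](h_1,a_1)=\frac{r_0}{2},\qquad \mathcal B^\star[Q_\omega](h_1,a_1)=\frac{r_0+s_1}{3}.$$

These differ almost surely, although the example meets both regularity assumptions of the original paper. Conditioning only on the triples $(b_i,h_i,a_i)_{i<t}$ that make up its dataset also gives $r_0/2$, because they omit $s_1$. Thus the theorem cannot hold for (5) without a further condition. The next result identifies that condition.

**Proposition 3.3.** *Fix $\omega,h_t,a_t$, and let $m(\phi)$ be the mean of $P_B(h_t,a_t,\phi;\omega)$.*

1. *If $L=cL_B$ for a constant $c>0$, then $\widetilde B[Q_\omega](h_t,a_t)=\mathcal B^\star[Q_\omega](h_t,a_t)$ for every prior under which they are defined.*
2. *Suppose that $L$ and $L_B$ are positive and finite, and that $m$ is finite and non-constant. If the equality holds for every two-point prior, then $L=cL_B$ for a constant $c>0$.*

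This answers Question II. The condition holds automatically when the Bellman model is specified first and supplies all the dependence on $\phi$:

**Corollary 3.4.** *Suppose each transition is generated by drawing $b_i$ from a given Bellman model with densities, and then drawing $x_i$ from a kernel $K(b_i,h_i,a_i)$. If $K$ does not depend on $\phi$ and is concentrated on $\{x:\beta_\omega(h_i,a_i,x)=b_i\}$, then $\widetilde B[Q_\omega]=\mathcal B^\star[Q_\omega]$.*

Fellows et al. (2024) describe their agent as Bayes-optimal relative to the likelihood that its Bellman model defines. Corollary 3.4 proves their identity under that interpretation, with (5) exactly as displayed.

### 3.3 The Cost of Insufficient Targets

One might hope that the discrepancy vanishes once the Bellman equation is solved. In answer to Question III, it need not. Below, $\widetilde B[Q]$ uses the exact Bellman model induced by $Q$.

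**Proposition 3.5.** *For every $\gamma\in(0,1)$ and $M>0$, there is a finite contextual MDP with two equally likely contexts in which $\widetilde B$ has a unique bounded fixed point. Every greedy policy for this fixed point has Bayesian return $1$, whereas another policy has return $\gamma(1+M/2)$.*

The reason is that two observations can be equally valuable whilst recommending opposite actions. They then produce the same target, and (5) cannot distinguish them.

The example also bears on the other theorem of Fellows et al. (2024), their Theorem 3.5, which we neither use nor claim. It asserts that posterior mixtures of context-optimal policies are best among posterior mixtures of all context-conditioned policies. The remark at the end of Appendix A shows that this fails as stated.

## 4. Conclusions

The predictive and Bayesian Bellman operators agree because they are the mean of the same sampled target. Only measurability is needed, provided that the posterior conditions on the full history. A scalar target is thus always enough for *prediction*. Using it for *inference*, as the product formula does, is exact under sufficiency and can otherwise forfeit Bayes-optimality.

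## A. Proofs

**Theorem 3.2 (restated).** *Under Assumption 3.1, $P_B(h_t,a_t;\omega)$ is the law of $\beta_\omega(h_t,a_t,x_t)$ for $x_t\sim P_{R,S}(h_t,a_t)$, and $B^+[Q_\omega](h_t,a_t)=\mathcal B^\star[Q_\omega](h_t,a_t)$ whenever either side is defined.*

*Proof.* Given $h_t$, the targets $b_0,\dots,b_{t-1}$ are constants and $a_t$ is independent of $\phi$, so $P_\Phi(\mathcal D_\omega(h_t))=P_\Phi(h_t)$. Draw $\phi$ from this law, draw $x_t\sim P_{R,S}(h_t,a_t,\phi)$, and set $b_t=\beta_\omega(h_t,a_t,x_t)$. By (1), $x_t$ has law $P_{R,S}(h_t,a_t)$. Given $\phi$, the target $b_t$ has law $P_B(h_t,a_t,\phi;\omega)$, so by (3) its marginal law is $P_B(h_t,a_t;\omega)$. Hence (2) and (4) are both $\mathbb E[b_t]$. ∎

The remaining proofs concern the product formula (5).

**Proof of Proposition 3.3.** For part 1, the constant cancels on normalising, so $\widetilde P_\Phi(h_t)=P_\Phi(h_t)=P_\Phi(\mathcal D_\omega(h_t))$. Theorem 3.2 now applies.

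For part 2, put $W:=L/L_B$. Take any $\phi,\phi'$ with $m(\phi)\ne m(\phi')$, and the uniform prior on these two points. Both operators are convex combinations of $m(\phi)$ and $m(\phi')$. They agree only if their weights agree, that is,

$$\frac{L(\phi)}{L(\phi)+L(\phi')}=\frac{L_B(\phi)}{L_B(\phi)+L_B(\phi')}.$$

This rearranges to $W(\phi)=W(\phi')$. Since $m$ is non-constant, we may fix one such pair. The value of $m$ at any other context differs from at least one of $m(\phi)$ and $m(\phi')$, so $W$ takes the same value there too. Thus $W$ is constant. ∎

**Proof of Corollary 3.4.** Fix $h_i,a_i,\omega$ and omit them from the notation. Since $\beta(x_i)=b_i$, the given Bellman model is the one induced by the transitions.

Let $\lambda$ be the reference measure for the densities $p(b\mid\phi)$, restricted to the targets at which $K$ is defined. Put $\mu(F):=\int K(b)(F)\,\lambda(db)$. The measure $\mu$ does not depend on $\phi$, and it is $\sigma$-finite because its image under $\beta$ is $\lambda$. As $\beta(x)=b$ almost surely under $K(b)$, every measurable set $F$ satisfies

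$$\int_F p(\beta(x)\mid\phi)\,\mu(dx)=\int p(b\mid\phi)\,K(b)(F)\,\lambda(db)=P_{R,S}(\phi)(F).$$

Hence $x\mapsto p(\beta(x)\mid\phi)$ is a transition density with respect to $\mu$. With these densities $L=L_B$, and part 1 of Proposition 3.3 applies. ∎

**Proof of Proposition 3.5.** Let $\phi$ be uniform on $\{-1,1\}$. The states are $\mathsf{start}$, $-1$, $1$ and $\mathsf{end}$, with $s_0=\mathsf{start}$. The agent may listen or open a door $a\in\{-1,1\}$.

- Opening door $a$ in any state other than $\mathsf{end}$ pays $1+Ma\phi$ and leads to $\mathsf{end}$.
- Listening in $\mathsf{start}$ pays $0$. It leads to state $\phi$ with probability $3/4$ and to state $-\phi$ otherwise.
- Every other state-action pair pays $0$ and leads to $\mathsf{end}$.

We use counting measures, and define $Q$-functions on the histories that are possible in at least one context. On these histories (5) can be normalised, because $L_B\ge L$. Their successors under either context are again possible: a history that has not reached $\mathsf{end}$ is possible in both contexts, and from $\mathsf{end}$ the contexts behave identically. So $\widetilde B$ is well defined.

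Let $Q$ be a bounded fixed point of $\widetilde B$, with bootstrap function $\beta$. Over histories that have reached $\mathsf{end}$, the fixed-point equation gives $\sup|Q|\le\gamma\sup|Q|$, so $Q=0$ there.

For $u\in\{-1,1\}$, let $h^u$ be the history in which the agent listens and reaches state $u$. Let $\mu_u$ be the mean of $\phi$ under $\widetilde P_\Phi(h^u)$. Then

$$Q(h^u,a)=1+Ma\mu_u\quad(a=\pm1),\qquad Q(h^u,\mathsf{listen})=0,$$

and therefore

$$\beta(h^u)=\gamma\,(1+M|\mu_u|).\tag{6}$$

Suppose $\beta(h^1)\ne\beta(h^{-1})$. Then $b_0$ determines $u$, so $L_B=L$ at $h^u$ and $\mu_u=u/2$. By (6) the two targets are equal, a contradiction.

Hence $\beta(h^1)=\beta(h^{-1})$. After listening, $b_0$ is the same constant in both contexts, so $L_B\equiv1$ and $\mu_u=0$. It follows that

$$Q(\mathsf{start},\mathsf{listen})=\gamma,\qquad Q(\mathsf{start},a)=1\quad(a=\pm1).$$

This determines $Q$ everywhere. Conversely, the function so determined has $\beta(h^1)=\beta(h^{-1})=\gamma$. It therefore has $\mu_u=0$ and satisfies every fixed-point equation above.

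Since $\gamma<1$, every greedy policy opens a door immediately and has return $1$. Listening and then opening door $s_1$ has return $\gamma(1+M\,\mathbb E[s_1\phi])=\gamma(1+M/2)$. ∎

**Remark.** In this example a context-optimal policy opens door $\phi$ immediately. Its posterior mixture opens a uniformly random door and has return $1$. The policy that listens and then opens door $s_1$ depends only on the state, so it is its own posterior mixture, and for large $M$ it does strictly better. This contradicts the second equality in Theorem 3.5 of Fellows et al. (2024). It does confirm the conclusion they draw in their Corollary 3.6, that posterior mixtures of context-optimal policies can all be Bayes-suboptimal.
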